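# Counting the groups among the levels of a factor in ANOVA

Claude

*Autonomous unpublished manuscript*

SUMMARY. Procedures that collapse the $p$ levels of a factor report a number of groups, but their recovery guarantees require the groups to be well separated. This paper studies what can be said about that number when nothing is assumed about the effects. The setting is a connected additive design with normal errors, in which the variance is known or the residual degrees of freedom are at least proportional to $p$. A single lower confidence bound for the number of groups is constructed. For all $s$ at once, it exceeds $s$ whenever the best collapse into $s$ groups leaves a standardized sum of squared biases larger than a constant multiple of

$$\frac{p^{1-1/(2s)}}{\min(s,\log p)}.$$

For $s\le(1-\epsilon)p$ with $\epsilon$ fixed, and for designs with bounded condition number, no test improves on this order. In particular, a lack of fit of order $(\log p)^{-1/2}$ standard errors per level is detectable even when the groups have two members each. The main tool is an analytic family of kernels that allows gaps between the effects to be estimated below the noise level, however many levels lie nearby.

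KEY WORDS: ANOVA; Collapsing levels; Deconvolution; Lack of fit; Minimax testing; Number of groups.

## 1. Introduction

The $F$ test decides whether the levels of a factor form one group. When it rejects, the investigator often wishes to replace the levels by fewer, non-overlapping groups. Tukey (1949), Scott and Knott (1974), and Cox and Spjøtvoll (1982) gave rules for the one-way layout. Bondell and Reich (2009) handled several factors at once by penalizing pairwise differences, and noted that their CAS-ANOVA procedure has no finite-sample error guarantee. Later methods allow many levels and recover the partition when the groups are well separated (Stokell, Shah, and Tibshirani, 2021; Behdin et al., 2026).

Without separation the partition is out of reach, but a prior question remains: can the factor be collapsed into $s$ groups at all? Consider a trial with many varieties and few plots for each. It may be impossible to classify any one variety, and yet the data as a whole may show that five classes, or five hundred, are too few. An arbitrarily small perturbation splits a group, so only lower confidence bounds on the number of groups are informative. Such a bound can be judged by how badly $s$ groups must fit before it exceeds $s$.

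For balanced and boundedly unbalanced Gaussian designs, and every $s\le(1-\epsilon)p$, this paper shows that the critical lack of fit has order $p^{1-1/(2s)}/\min(s,\log p)$. There is no condition on the range of the effects, their spacing, or the group sizes. The case $s=1$ is the classical rate $\sqrt p$ of the $F$ test (see Baraud, 2002).

The closest earlier work concerns samples from normal mixtures. Lindsay (1989) studied the number of components through moment matrices. Heinrich and Kahn (2018) and Wu and Yang (2020) obtained optimal rates for the mixing distribution. For fixed $s$ and bounded effects, the exponent above is the one given by the moment comparisons of Wu and Yang. Gassiat and Naulet (2026) study minimax estimation of the order of a mixture with a minimal weight and a minimal separation. Their lower bound uses the same kind of moment matching as Theorem 2 below. Logarithmic rates are familiar for non-smooth functionals (Lepski, Nemirovski, and Spokoiny, 1999), and Carpentier and Verzelen (2019) found them for testing the number of non-zero means.

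The main difficulty here arises when there are many groups. In counting non-zero means the common value is known, and the count is a sum of functions of single coordinates. In a mixture with few components, each component can be learned from many observations. With $s$ proportional to $p$, neither is true. The count depends on the coordinates jointly, and a typical group cannot be located to within a small fraction of a standard error.

The solution has two parts. First, the cost of collapsing is bounded through the number of levels that are the first to arrive in their neighborhood in a random ordering. This draws on Matérn's (1960) thinning and on ideas from facility location (Meyerson, 2001; Mettu and Plaxton, 2003). Second, the chance that a neighborhood is empty is estimated at a coarse scale and extrapolated to a fine one. Extrapolation is also the basis of the method of Cook and Stefanski (1994), and bounded analytic functions play a related role in Moitra and Saks (2013). The new ingredient is a kernel for which the function to be extrapolated is bounded by one for every configuration of the effects.

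Section 2 gives the model and §3 the procedure. The theorems are in §4, followed by two examples in §5. Proofs are collected in the appendices.

## 2. Counting groups in ANOVA

### 2.1 The cost of collapsing

Consider an additive ANOVA model with independent $N(0,\sigma^2)$ errors and $\nu$ residual degrees of freedom. The factor of interest has $p\ge3$ levels, indicator matrix $X$, and effects $\beta$ that sum to zero. Let $P_0$ be the projection on the intercept and the other factors, and let $\mathcal I=X^T(I-P_0)X$.

The design is assumed to be *connected*, meaning that $\mathcal I$ has rank $p-1$. Its smallest and largest non-zero eigenvalues are denoted by $n_{\min}$ and $n_{\max}$. In a balanced design both equal the number of observations per level.

Let $s(\beta)$ be the number of distinct effects. The sum of squared biases left by the best collapse into $s$ groups is

$$Q_s(\beta)=\min_{A\subset\mathbb R,\ |A|\le s}\ \sum_{k=1}^p \operatorname{dist}(\beta_k,A)^2 .$$

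It vanishes exactly when $s(\beta)\le s$. Write

$$r(p,s)=\frac{p^{1-1/(2s)}}{\min(s,\log p)},$$

and note that $1\le r(p,s)\le p/\log p$.

### 2.2 Reduction to independent means

Let $\hat\beta$ and $\hat\sigma^2$ be the least squares estimates, with $\hat\sigma=\sigma$ if the variance is known. Using an auxiliary standard normal vector $G$, put

$$Z=\sqrt{n_{\min}}\,\hat\beta/\hat\sigma+(I-n_{\min}\mathcal I^{+})^{1/2}G,$$

where $\mathcal I^+$ is the Moore–Penrose inverse. If $\sigma$ is known, then

$$Z\sim N(\theta,I_p),\qquad \theta=\sqrt{n_{\min}}\,\beta/\sigma. \tag{1}$$

The procedure is developed for model (1), with an error probability $\alpha_0$. In a balanced design the added noise is a common shift and does not affect the result.

## 3. The procedure

The confidence bound is $\hat s=\max(\hat s_0,\hat s_1,\hat s_2)$. Its components address one group, few groups, and many groups.

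### 3.1 Few groups

Set $\hat s_0=2$ if $\sum_k(Z_k-\bar Z)^2>p-1+\sqrt{8p/\alpha_0}$, and $\hat s_0=1$ otherwise. Next, let $\mathcal C$ be the set of $\theta'\in\mathbb R^p$ for which

$$\int\Big|\sum_k\big(e^{i\omega Z_k+\omega^2/2}-e^{i\omega\theta'_k}\big)\Big|^2e^{-2\omega^2}d\omega\le\frac{8p}{\alpha_0},\qquad \max_k(Z_k-\theta'_k)^2\le2\log\frac{8p}{\alpha_0}. \tag{2}$$

Following the neighborhood principle of Donoho (1988), let $\hat s_1$ be the smallest value of $s(\theta')$ on $\mathcal C$, or 1 if $\mathcal C$ is empty. Its power rests on a deterministic fact.

PROPOSITION 1. *For each $M\ge1$ there are $c_1,C>0$ with the following property. Suppose that $2\le s\le c_1\log p$, that $s(\theta')\le s$, and that*

$$\int\Big|\sum_k\big(e^{i\omega\theta_k}-e^{i\omega\theta'_k}\big)\Big|^2e^{-2\omega^2}d\omega\le Mp,\qquad \max_k(\theta_k-\theta'_k)^2\le M\log p.$$

*Then $Q_s(\theta)\le Cp^{1-1/(2s)}/s$.*

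### 3.2 Many groups and first arrivals

Let $m_k(t)=\#\{l:|\theta_l-\theta_k|\le t\}$, and define

$$H_\theta(\tau,t)=\sum_k(1-\tau)^{m_k(t)-1},\qquad 0<\tau<1 .$$

Then $\int_0^1H_\theta(\tau,0)\,d\tau=\sum_k1/m_k(0)=s(\theta)$. Fix an integer $D\ge1$, which will be of order $\log p$, and put

$$b(v)=\max(1,v)^{1/7},\qquad t_b=\frac{b^3}{\sqrt D},\qquad N(\lambda)=\int_0^1H_\theta\big(\tau,t_{b(\lambda\tau D)}\big)\,d\tau .$$

To interpret $N(\lambda)$, give the levels independent uniform arrival times $\tau_k$. Call level $k$ *new* if no earlier level lies within $t_{b(\lambda\tau_kD)}$ of it. Then $N(\lambda)$ is the expected number of new levels. It is non-increasing in $\lambda$ and never exceeds $s(\theta)$.

PROPOSITION 2. *There is an absolute constant $C$ such that, for all $\theta$ and all $s,D\ge1$,*

$$Q_s(\theta)\le C\int_0^\infty\{N(\lambda)-s\}_+\,d\lambda+\frac{Cp}{D}.$$

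The same $s$ appears on both sides, which is essential for a test of exactly $s$ groups.

### 3.3 Choosing the kernel

It remains to estimate $N(\lambda)$, which involves distances as small as $D^{-1/2}$. Let $\eta$ be the sum of two independent copies of $\min(\eta_0,4+U_1+U_2)$. Here $\eta_0$ is standard exponential, $U_1$ and $U_2$ are uniform on $[0,1]$, and the three are independent. Thus $\eta\le12$ and $E\eta\le2$. Define the entire function $\psi(w)=Ee^{-w\eta}$.

PROPOSITION 3. *(a) If $w\ge0$, $a\ne0$ and $\operatorname{Re}a\ge0$, then*

$$\operatorname{Re}\frac1{a\psi(aw)}\ \ge\ \operatorname{Re}\frac1a+w. \tag{3}$$

*In particular, $|1-a\psi(aw)|\le1$ on the disk $|a-1|\le1$.*

*(b) Let $0<\gamma\le1/4$ and $a_j=\gamma(1+j/D)$ for $j=1,\dots,D$. There are real weights $c_j$, with $\sum_j|c_j|\le(8e)^D/(1-e^{-D\gamma})$, such that for every entire $V$ and every constant $v_0$,*

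$$\Big|V(1)-\sum_jc_jV(a_j)\Big|\le\frac1{e^{D\gamma}-1}\cdot\frac1{2\pi}\int_0^{2\pi}\big|V(1-e^{it})-v_0\big|\,dt. \tag{4}$$

For $1\le b\le\sqrt D$, put $h=b^2/D$ and $\gamma=h/400$, and define

$$f_a(u)=1-\{1-a\psi(au^2/h)\}^4 .$$

At $a=1$ this is a bump of height one and width of order $\sqrt h$. At the nodes $a_j$ it is low and wide, and can be estimated without bias. By part (a), any product of factors $1-\tau f_a(u)$ is bounded by one on the disk. Part (b) can therefore be used whatever the number of factors.

Let $J$ be the probability density proportional to $\{\sin(\sqrt Du)/(\sqrt Du)\}^{10}$. For $a=a_j$, write $\rho=a\eta/h\le0.06$. With independent standard normal $G_1,\dots,G_4$ having mean $\bar G$, define

$$\hat\phi_a(u)=aE\Big[(1-8\rho)^{-1/2}e^{-\rho u^2/(1-8\rho)}\Big],\qquad \hat f_a(u)=1-E\prod_{l=1}^4\big\{1-\hat\phi_a(u+2G_l-2\bar G)\big\}.$$

Let $\hat J(u)=EJ(u+iG_1)$, a deconvoluting kernel in the sense of Stefanski and Carroll (1990). Now set

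$$\hat W(\tau,b)=\sum_{j=1}^Dc_j\sum_{k=1}^p\int\hat J(Z_k-x)\prod_{l\ne k}\big\{1-\tau\hat f_{a_j}(Z_l-x)\big\}\,dx. \tag{5}$$

For $b>\sqrt D$ no deconvolution is needed, and $\hat W(\tau,b)=H_Z(\tau,t_b/2)$ is used instead. Finally, let

$$\hat N(\lambda)=\int_0^1\hat W\{\tau,b(\lambda\tau D)\}\,d\tau .$$

PROPOSITION 4. *There are absolute constants $c_0,C_0,p_0$ such that the following holds in model (1) for $p\ge p_0$, $D=\lfloor c_0\log p\rfloor$, and every $\theta$. The error*

$$\mathcal E=\int_0^\infty\operatorname{dist}\big(\hat N(\lambda),\,[N(\lambda),s(\theta)]\big)\,d\lambda$$

*satisfies $E\big[\mathcal E\,1\{\max_k|Z_k-\theta_k|\le D/4\}\big]\le C_0p/D$.*

With this $D$, let $\hat s_2$ be the smallest $s\ge1$ such that

$$\int_0^\infty\{\hat N(\lambda)-s\}_+\,d\lambda\le\frac{4C_0p}{\alpha_0D}, \tag{6}$$

or $p$ if no $s\le p$ qualifies. If $p<p_0$ or $(D/4)^2<2\log(8p/\alpha_0)$, set $\hat s_2=1$ instead.

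## 4. Validity and optimality

THEOREM 1. *Fix $\alpha,\epsilon\in(0,1)$. There are $\alpha_0$ and $C$, depending only on $\alpha$ and $\epsilon$, with the following property. In every connected design of §2.1 with $\sigma$ known or $\nu\ge\epsilon p$, and for all parameter values, the following hold together with probability at least $1-\alpha$:*

*a. $\hat s\le s(\beta)$;*

*b. $Q_s(\beta)\le C\,\sigma^2r(p,s)/n_{\min}$ for every $s\ge\hat s$.*

Thus rejecting the hypothesis of at most $s$ groups when $\hat s>s$ gives tests that are valid simultaneously over $s$. Each has power at least $1-\alpha$ once $Q_s(\beta)$ exceeds the bound in (b).

THEOREM 2. *Fix $\alpha,\epsilon\in(0,1)$. There is $c>0$, depending only on $\alpha$ and $\epsilon$, such that in every connected design of §2.1, for every $1\le s\le(1-\epsilon)p$, and even with $\sigma$ known, every test satisfies*

$$\sup_{s(\beta)\le s}P(\text{reject})+\sup_{Q_s(\beta)\ge c\sigma^2r(p,s)/n_{\max}}P(\text{accept})\ \ge\ 1-\alpha .$$

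*The suprema also range over the intercept and the other factors.*

When $n_{\max}/n_{\min}$ is bounded, the two theorems match for all $s\le(1-\epsilon)p$. They also identify the spacing at which groups can be counted.

COROLLARY. *(a) Under the conditions of Theorem 1, suppose that distinct effects differ by at least $\Delta\sigma/\sqrt{n_{\min}}$ and that every group has at least $g$ levels. Then, with probability at least $1-\alpha$,*

$$0\le s(\beta)-\hat s\le\frac{4Cp}{g\Delta^2\log p}.$$

*(b) There is an absolute $c>0$ such that the following holds in balanced designs with $p$ large, $g=1$ and $\Delta=c/\sqrt{\log p}$. Every estimator of $s(\beta)$ errs by at least $cp$, with probability at least $1/3$, for some such $\beta$.*

## 5. Examples

### 5.1 Two groups

Work in model (1). One classical approach retains every partition whose lack-of-fit statistic is not significant. Splitting pure noise by sign leaves a fraction $1-2/\pi$ of its sum of squares, and

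$$Q_2(Z)^{1/2}\le Q_1(\theta)^{1/2}+Q_2(Z-\theta)^{1/2}.$$

Take equally spaced effects with $Q_1(\theta)=p/10$, so that $Q_2(\theta)\sim p/40$. Then $Q_2(Z)\le0.85p$ with probability tending to one, and some two-group partition is retained. In contrast, Theorem 1 rules out two groups as soon as $Q_2(\theta)$ exceeds a constant multiple of $p^{3/4}$.

### 5.2 Halving the number of levels

Let $p$ be even, $s=p/2$ and $\theta_k=k\Delta$. At least half of the levels are at distance $\Delta/2$ or more from any set of $s$ points, so $Q_s(\theta)\ge p\Delta^2/8$. All configurations with $p/2$ groups, of whatever sizes and loc, are therefore rejected with probability at least $1-\alpha$ once $\Delta$ exceeds a constant multiple of $(\log p)^{-1/2}$. Yet the mean of a group of two has standard error $1/\sqrt2$, even if its members are known.

## 6. Discussion

In the designs of Theorem 1, the number of groups has a finite-sample lower confidence bound with no assumption on the effects. With bounded imbalance and $s\le(1-\epsilon)p$, its sensitivity has the optimal order. This order rises from $\sqrt p$ to $p/\log p$ as $s$ grows to $\log p$, and then stays there. The bound can accompany any collapsing method, since a fit with fewer than $\hat s$ groups must have merged unequal levels, at the stated confidence.

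Some restriction on $s$ is needed in Theorem 2. A partition into exactly $s$ groups has at most $2(p-s)$ levels outside singletons. The second condition in (2) then gives $Q_s(\theta)\le C(p-s)\log p$ for $\hat s_1\le s\le p$ whenever $\theta\in\mathcal C$. The exact order as $s/p\to1$ is not determined here, nor is the optimal dependence on a severely unbalanced design.

Normality is used in the deconvolution. The constants are large and have not been optimized, and no claim is made about computation or about power for small $p$.

## Appendix A

Constants $C$ and $c$ may change from line to line. They are absolute, except in the first proof, where they depend on $M$.

### Proof of Proposition 1

Let $A$ be a set of $s$ points containing the values of $\theta'$. With $\operatorname{sinc}u=\sin u/u$, put

$$F(x)=\prod_{a\in A}\Big\{1-\operatorname{sinc}\frac{x-a}{\sqrt s}\Big\},\qquad P(x)=\prod_{a\in A}\min\Big\{1,\frac{(x-a)^2}s\Big\}.$$

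Then $P\le7^sF$, and $F$ vanishes on $A$. On expanding the product, $F-1$ is seen to have $L^2$ norm at most $C^s$ and Fourier transform supported in $[-\sqrt s,\sqrt s]$. Apply Fourier inversion and the Cauchy–Schwarz inequality to $\sum_k\{F(\theta_k)-F(\theta'_k)\}$. For some $C_1\ge1$, this gives

$$\sum_kP(\theta_k)\le C_1^s\sqrt p=p(\rho/4)^s,\qquad\text{where }\rho=4C_1p^{-1/(2s)}. \tag{7}$$

Choose $c_1\le1$ so small that $36\rho\le1$ and $C_1^s\le p^{1/8}$. Let $S=\{x:P(x)\le\rho^s\}$ and $\delta=6\sqrt{\rho/s}$.

The set $S$ cannot contain points $x_0<\dots<x_s$ with all spacings at least $\delta$. Otherwise, let $\chi$ be piecewise linear with $\chi(x_j)=j\delta$, and constant outside $[x_0,x_s]$. It is 1-Lipschitz, and its range has length $s\delta\le\sqrt s$. Hence $P(x_j)\ge s^{-s}q(j\delta)^2$, where $q(y)=\prod_{a\in A}\{y-\chi(a)\}$. The $s$th finite difference of this monic polynomial is $s!\,\delta^s$, so

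$$\max_j|q(j\delta)|\ge s!\,(\delta/2)^s\ge\{s\delta/(2e)\}^s .$$

Then $\max_jP(x_j)\ge(9\rho/e^2)^s>\rho^s$, a contradiction.

There is therefore a set $A'$ of at most $s$ points that comes within $\delta$ of every point of $S$. Since $A\subset S$,

$$Q_s(\theta)\le2p\delta^2+2\sum_{\theta_k\notin S}\operatorname{dist}(\theta_k,A)^2 .$$

If $\theta_k\notin S$ is within $\sqrt s$ of $A$, its squared distance is at most $sP(\theta_k)^{1/s}\le s\rho^{1-s}P(\theta_k)$. If it is farther away, then $P(\theta_k)=1$ and its squared distance is at most $M\log p$. By (7),

$$Q_s(\theta)\le72p\rho/s+2s4^{-s}p\rho+2Mp^{5/8}\log p .$$

For $2\le s\le\log p$, each term is at most $Cp^{1-1/(2s)}/s$. ∎

### Proof of Proposition 2

Assume $s<s(\theta)$, since otherwise $Q_s(\theta)=0$. For an interval $I$, let $m(I)$ be the number of levels in it. Let $2I$ and $3I$ be its concentric double and triple.

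*Step 1: selecting intervals.* For $i\in\mathbb Z$ put $\lambda_i=8^i$. Call a half-open dyadic interval $I$ *$i$-heavy* if $m(I)|I|^2\ge\lambda_i$. Form a family $\mathcal F_i$ by repeatedly selecting a shortest $i$-heavy interval whose triple misses the triples already selected. The process stops after at most $p$ steps, and the family has two properties.

(i) For each $i$-heavy $I'$ there is $I\in\mathcal F_i$ with $|I|\le|I'|$ and $3I\cap3I'\ne\emptyset$.

(ii) If $I\in\mathcal F_i$, then $\lambda_i\le m(I)|I|^2<8\lambda_i$ and $m(2I)\le16m(I)$.

For (i), take the first selected interval whose triple meets $3I'$. For (ii), note that $2I$ consists of four dyadic intervals of length $|I|/2$. Their triples lie in $3I$, so none of them is $i$-heavy.

*Step 2: nested centers.* There are nested sets $A_i\supset A_{i+1}$ such that $|A_i|\le|\mathcal F_i|$ and

$$\operatorname{dist}(I,A_i)\le6|I|\quad\text{for every $i$-heavy }I. \tag{8}$$

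For all sufficiently negative $i$, the family $\mathcal F_i$ has one interval for each distinct value of $\theta$. Take $A_i$ to be the set of these values.

Suppose now that $A_i$ is given and $I\in\mathcal F_{i+1}$. The more populous half of $I$ is $i$-heavy, so some point of $A_i$ is within $3|I|$ of $I$. Choose one such point for each $I$ to form $A_{i+1}$. If $I'$ is $(i+1)$-heavy and $I$ is as in (i), then $\operatorname{dist}(I',I)\le|I|+|I'|$. Thus $\operatorname{dist}(I',A_{i+1})\le5|I|+|I'|\le6|I'|$, as required.

For large $i$ one has $|A_i|=1$. There is therefore a set $A$ of $s$ points that lies between two consecutive sets of the chain. It satisfies $|A_i\setminus A|=(|A_i|-s)_+$ for all $i$.

Partition $\mathbb R\setminus A$ into the maximal dyadic intervals $I$ with $\operatorname{dist}(I,A)\ge7|I|$. By maximality, every point of such an interval is within $16|I|$ of $A$. If the interval is $i$-heavy, (8) gives $a\in A_i$ within $6|I|$ of it, and then

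$$|I|\le\operatorname{dist}(a,A)\le22|I| .$$

So $a\notin A$, and each $a$ serves a bounded number of intervals. At most $C(|A_i|-s)_+$ members of the partition are therefore $i$-heavy. Summing $256\,m(I)|I|^2$ over the partition yields

$$Q_s(\theta)\le C\sum_i\lambda_i(|\mathcal F_i|-s)_+ . \tag{9}$$

*Step 3: selected intervals produce new levels.* Take $\lambda=\lambda_i$ and $I\in\mathcal F_i$, and put $y=|I|^2D$. It will be shown that

$$P(2I\text{ contains no new level})\le C\min(1,y^{-2}). \tag{10}$$

Only large $y$ needs attention. Let $\tau_0=y^{13/12}/(\lambda D)$. Up to time $\tau_0$, the radius in the definition of a new level is at most $t_0=|I|y^{-1/28}$. The probability that no level in $I$ arrives by time $\tau_0$ is at most $e^{-\tau_0m(I)}\le\exp(-y^{1/12})$.

Otherwise, start from the first arrival in $I$. While the current level is not new, move to an earlier level within distance $t_0$. This path ends at a new level.

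If the path ends outside $2I$, it visits in order the shells

$$\{x:(j-1)t_0<\operatorname{dist}(x,I)\le jt_0\},\qquad j=1,\dots,q,\qquad q=\lfloor y^{1/28}/3\rfloor .$$

These shells lie in $2I$. By (ii) and the inequality of means, there are at most $\{16m(I)/q\}^q$ ways to choose one level from each. For a given choice, the probability that the times decrease with $j$ and all precede the first arrival in $I$ is

$$\prod_{j=1}^q\{m(I)+j\}^{-1}\le m(I)^{-q}.$$

The probability in (10) is thus at most $\exp(-y^{1/12})+(16/q)^q\le Cy^{-2}$.

*Step 4: summation.* The intervals $2I$, for $I\in\mathcal F_i$, are disjoint. By (ii), a dyadic interval belongs to at most one family $\mathcal F_i$. Hence (10) gives

$$\sum_i\lambda_i\{|\mathcal F_i|-N(\lambda_i)\}_+\le C\sum_{I\text{ dyadic}}m(I)|I|^2\min\{1,(|I|^2D)^{-2}\}\le\frac{Cp}D,$$

because the $m(I)$ sum to $p$ at each length. Since $N$ is non-increasing,

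$$\sum_i\lambda_i\{N(\lambda_i)-s\}_+\le\frac87\int_0^\infty\{N(\lambda)-s\}_+\,d\lambda .$$

Combining these two bounds with (9) completes the proof. ∎

### Proof of Proposition 3

(a) Integrating first over the exponential variable gives

$$\psi(w)=\Big\{\frac{1+R(w)}{1+w}\Big\}^2,\qquad R(w)=we^{-4(1+w)}\Big\{\frac{1-e^{-(1+w)}}{1+w}\Big\}^2 .$$

For $\operatorname{Re}w\ge0$ one has $|R(w)|\le|w|/(25|1+w|^2)\le1/50$. Therefore

$$\tfrac12|1+w|^{-2}\le|\psi(w)|\le2|1+w|^{-2}, \tag{11}$$

and $|(1+R)^{-2}-1|\le3|R|$. For real $w\ge0$, it follows that $1/\{a\psi(aw)\}$ differs by at most $3w/25$ from

$$(1+aw)^2/a=1/a+2w+aw^2 .$$

Taking real parts proves (3). Finally, $|a-1|\le1$ means that $\operatorname{Re}(1/a)\ge1/2$ for $a\ne0$. The last assertion follows from the identity

$$1-|1-\phi|^2=|\phi|^2\{2\operatorname{Re}(1/\phi)-1\}. \tag{12}$$

(b) Put $F(\zeta)=V(1-\zeta)$ and $\zeta_j=1-a_j$. Let

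$$B(\zeta)=\prod_j\frac{\zeta_j-\zeta}{1-\zeta_j\zeta},\qquad B_0=B(0)\le e^{-D\gamma}.$$

This Blaschke product has modulus one on the unit circle. By the residue theorem,

$$\frac1{2\pi i}\oint_{|\zeta|=1}\frac{B_0F(\zeta)}{\zeta B(\zeta)}\,d\zeta=F(0)-\sum_jd_jF(\zeta_j),\qquad d_j=-\frac{B_0}{\zeta_jB'(\zeta_j)} .$$

For $F=1$ the left side equals $B_0^2$. The weights $c_j=d_j/(1-B_0^2)$ therefore sum to one, and it suffices to treat $v_0=0$.

Let $\|F\|$ be the mean of $|F|$ on the circle. The contour integral has modulus at most $B_0\|F\|$, and $|F(0)|\le\|F\|$. Hence

$$\Big|F(0)-\sum_jc_jF(\zeta_j)\Big|\le\frac{B_0+B_0^2}{1-B_0^2}\,\|F\|=\frac{B_0}{1-B_0}\,\|F\|,$$

which gives (4). Since $B_0\le\zeta_j$ and $1-\zeta_l\zeta_j\le a_l+a_j\le4\gamma$,

$$|d_j|\le\frac1{|B'(\zeta_j)|}\le\frac{(4D)^{D-1}}{(j-1)!\,(D-j)!}.$$

These bounds sum to $(8D)^{D-1}/(D-1)!\le(8e)^D$. ∎

### Proof of Proposition 4

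Write $H=H_\theta$. Let $e(\tau,b)$ be the distance from $\hat W(\tau,b)$ to the interval $[H(\tau,t_b),H(\tau,0)]$. The substitution $v=\lambda\tau D$ gives

$$\mathcal E\le\frac1D\int_0^\infty\int_0^1e\{\tau,b(v)\}\,\frac{d\tau}\tau\,dv. \tag{13}$$

If $b>\sqrt D$, then $t_b>D$. On the event $\max_k|Z_k-\theta_k|\le D/4$, the number of $Z_l$ within $t_b/2$ of $Z_k$ lies between $m_k(0)$ and $m_k(t_b)$. Thus $e(\tau,b)=0$. For $1\le b\le\sqrt D$ it will be shown that

$$E\int_0^1e(\tau,b)\,\frac{d\tau}\tau\le Cpb^{-8}+C^D\sqrt p\,\log p. \tag{14}$$

Now $\int_0^\infty b(v)^{-8}dv=8$, and $b(v)\le\sqrt D$ only when $v\le D^{7/2}$. So (13) and (14) prove the proposition, provided $c_0$ is small enough that $D^{7/2}C^D\log p\le\sqrt p$ for large $p$.

Fix $b\le\sqrt D$ and define

$$W(\tau,a)=\sum_k\int J(\theta_k-x)\prod_{l\ne k}\{1-\tau f_a(\theta_l-x)\}\,dx .$$

Then $e(\tau,b)$ is at most

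$$\{H(\tau,t_b)-W(\tau,1)\}_++\{W(\tau,1)-H(\tau,0)\}_++\Big|W(\tau,1)-\sum_jc_jW(\tau,a_j)\Big|+\Big|\hat W(\tau,b)-\sum_jc_jW(\tau,a_j)\Big| .$$

The four terms are treated in turn, using two elementary facts. First, $\int J(u)|u|^q\,du\le CD^{-q/2}$ for $0\le q\le8$. Second, for every $t>0$,

$$\sum_k\frac1{m_k(t)}\sum_l\frac1{1+(\theta_l-\theta_k)^2/t^2}\le Cp. \tag{15}$$

To see (15), fix $l$ and note that $1/m_k(t)$ sums to at most one over the levels in any interval of length $t$.

*First term.* Write $t=t_b$. By (11), $0\le f_1(u)\le\min(1,8h^2/u^4)$. Splitting the integral at $|y|=|u|/2$ and using $h\ge1/D$ gives $\int J(y)f_1(u+y)\,dy\le Ch^2/u^4$.

In the product defining $W$, each factor with $|\theta_l-\theta_k|\le t$ is at least $1-\tau$. The product of the other factors is at least $1-\tau\sum f_1(\theta_l-x)$. The first term is therefore at most

$$C\sum_k\tau(1-\tau)^{m_k(t)-1}\sum_{l:\,|\theta_l-\theta_k|>t}\frac{h^2}{(\theta_l-\theta_k)^4}.$$

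By (15), its integral against $d\tau/\tau$ is at most $Cph^2/t^4=Cpb^{-8}$.

*Second term.* Keeping only the factors with $\theta_l=\theta_k$ bounds this term by

$$\sum_k\int J(y)\Big[\{1-\tau f_1(y)\}^{m_k(0)-1}-(1-\tau)^{m_k(0)-1}\Big]dy .$$

For $0<f\le1$ and $n\ge0$, a change of variables shows that

$$\int_0^1\{(1-\tau f)^n-(1-\tau)^n\}\,\frac{d\tau}\tau\le\log\frac1f .$$

With $w=y^2/h$, one has $1-f_1(y)\le(2w)^4$ and $f_1(y)\ge\psi(w)\ge\frac12(1+w)^{-2}$. Together these give $\log\{1/f_1(y)\}\le Cw^4$. The integral of the second term is thus at most $Cp(Dh)^{-4}=Cpb^{-8}$.

*Third term.* For fixed $k$, $x$ and $\tau$, apply (4) to

$$V(a)=\prod_{l\ne k}\{1-\tau f_a(\theta_l-x)\}.$$

Put $w_l=(\theta_l-x)^2/h$, $\phi_l=a\psi(aw_l)$ and $\delta_l=1-|1-\phi_l|^2$. On the circle $|a-1|=1$ with $a\ne0$, relations (3), (11) and (12) give

$$|f_a(\theta_l-x)|\le4|\phi_l|\le\frac8{1+w_l},\qquad |1-\tau f_a(\theta_l-x)|\le1-\tau\delta_l,\qquad \frac{w_l|a|^2}{2(1+2w_l)^4}\le\delta_l\le1 .$$

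Let $m=m_k(\sqrt h)$. For $\tau\le1/m$, take $v_0=1$ in (4). All factors have modulus at most one, so $|V(a)-1|\le8\tau\sum_l(1+w_l)^{-1}$. Moreover,

$$\frac1{1+w_l}\le\frac{2\{1+(\theta_k-x)^2/h\}}{1+(\theta_l-\theta_k)^2/h}.$$

Integrating against $J(\theta_k-x)\,dx\,d\tau/\tau$ and summing over $k$ gives at most $Cp$, by (15).

For $\tau>1/m$, which requires $m\ge2$, take $v_0=0$. Let $\bar\delta$ be the mean of $\delta_l$ over the $m-1$ other levels within $\sqrt h$ of $\theta_k$. Then $|V(a)|\le\exp(-\tau m\bar\delta/2)$, so

$$\int_{1/m}^1|V(a)|\,\frac{d\tau}\tau\le2+\log(1/\bar\delta).$$

By Jensen's inequality, $\log(1/\bar\delta)$ is at most the mean over these levels of

$$\log(1/\delta_l)\le C\big(1+\big|\log|a|\big|+|\log w_l|\big).$$

The function $\log|a|$ is integrable on the circle. Under the density $J(\theta_k-x)$, the variable $\sqrt D(\theta_l-x)$ has bounded density and absolute mean at most $b+C$. Its square is $b^2w_l$, so the mean of $|\log w_l|$ is at most $C(1+\log b)$.

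Since $D\gamma=b^2/400$, the integral of the third term is at most

$$\frac{Cp(1+\log b)}{e^{b^2/400}-1}\le Cpb^{-8}.$$

*Fourth term.* Let $a=a_j$ and $Y\sim N(u,1)$. The four variables $Y+2G_l-2\bar G$ are independent $N(u,4)$. A Gaussian integral shows that $\hat\phi_a$ has mean $a\psi(au^2/h)$ under this law. Hence $E\hat f_a(Y)=f_a(u)$.

Also $E\hat J(Y)=J(u)$, since $J$ has a compactly supported Fourier transform and $Ee^{i\omega(Y+iG_1)}=e^{i\omega u}$. By independence, the sum $S_j$ that multiplies $c_j$ in (5) has mean $W(\tau,a_j)$.

Write $\kappa(u)=(1+u^2)^{-2}$. One has $a\psi(2au^2/h)\le\hat\phi_a(u)\le2a\psi(au^2/h)$. Gaussian smoothing changes $\kappa$ by at most a constant factor, so (11) yields

$$c\kappa/D\le\hat f_a\le\min(1,C\kappa).$$

The bound $|\operatorname{sinc}\zeta|\le2e^{|\operatorname{Im}\zeta|}/(1+|\operatorname{Re}\zeta|)$ gives $|\hat J|\le C^D\kappa$. Thus $|\hat J|\le C^D\hat f_a$, and $\int\hat J=\int J=1$.

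Deleting the observation $Z_n$ changes $S_j$ by at most

$$\int|\hat J|+\int\hat f_a(Z_n-x)\sum_{k\ne n}\tau|\hat J(Z_k-x)|\prod_{l\ne k,n}\{1-\tau\hat f_a(Z_l-x)\}\,dx .$$

For numbers $q_k\in[0,1]$, one has $\sum_kq_k\prod_{l\ne k}(1-q_l)\le1$. With $q_k=\tau\hat f_a(Z_k-x)$, this shows that the change is at most $C^D$. The Efron–Stein inequality then gives $\operatorname{Var}S_j\le C^Dp$.

In addition, $|S_j-p|\le C^D\tau p^2$. Hence

$$E|S_j-ES_j|\le C^D\min(\sqrt p,\ \tau p^2).$$

Since $\sum_j|c_j|\le C^D$, the expected integral of the fourth term is at most $C^D\sqrt p\log p$. This proves (14). ∎

## Appendix B

### Proof of Theorem 1

First consider model (1), with constants depending on $\alpha_0$. Four events are excluded, each of probability at most $\alpha_0/4$.

1. The statistic $\sum_k(Z_k-\bar Z)^2$ differs from $p-1+Q_1(\theta)$ by more than $[\{8p+16Q_1(\theta)\}/\alpha_0]^{1/2}$. Chebyshev's inequality applies.
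2. The first inequality in (2) fails at $\theta'=\theta$. Its left side has mean at most $p\int e^{-\omega^2}d\omega<2p$.
3. The second inequality in (2) fails at $\theta'=\theta$. The normal tail bound applies.
4. Both $\max_k|Z_k-\theta_k|\le D/4$ and $\mathcal E>4C_0p/(\alpha_0D)$ hold. Proposition 4 applies. This event is needed only when $\hat s_2$ is defined by (6).

Off these events, $\hat s_0$ and $\hat s_1$ are at most $s(\theta)$. At $s=s(\theta)$ the left side of (6) is at most $\mathcal E$, so $\hat s_2\le s(\theta)$ as well. This is part (a).

Now let $s\ge\hat s$. There is $\theta'\in\mathcal C$ with $s(\theta')\le s$. Since $\theta\in\mathcal C$, the two displayed conditions of Proposition 1 hold with some $M$ depending on $\alpha_0$.

If $\hat s_2$ was not defined by (6), then $p$ is bounded in terms of $\alpha_0$, and $Q_s(\theta)\le Mp\log p\le Cr(p,s)$. Otherwise there are three cases.

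* If $s=1$, then $\hat s_0=1$, and the exclusion of event 1 gives $Q_1(\theta)\le C\sqrt p$.
* If $2\le s\le c_1\log p$, Proposition 1 applies.
* If $s>c_1\log p$, then $r(p,s)\ge e^{-1/(2c_1)}p/\log p$. Proposition 2 and (6) give

$$Q_s(\theta)\le Q_{\hat s_2}(\theta)\le C\int_0^\infty\{\hat N(\lambda)-\hat s_2\}_+\,d\lambda+C\mathcal E+\frac{Cp}D\le\frac{Cp}{\log p}.$$

This proves the theorem for known $\sigma$, with $\alpha_0=\alpha$.

For unknown $\sigma$, put $\delta=\sigma^2/\hat\sigma^2-1$ and $\theta=\sqrt{n_{\min}}\,\beta/\hat\sigma$. Given $\hat\sigma$, the law of $Z$ is $N(\theta,I+\delta n_{\min}\mathcal I^+)$. Its Kullback–Leibler divergence from $N(\theta,I)$ is at most $p\{\delta-\log(1+\delta)\}/2$.

The variables $\nu\{\delta-\log(1+\delta)\}$ form a tight family over $\nu\ge1$, and $p\le\nu/\epsilon$. So there is $K=K(\alpha,\epsilon)$ such that, with probability at least $1-\alpha/2$, the divergence is at most $K$ and $\hat\sigma^2\le K\sigma^2$.

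For such $\hat\sigma$, consider an event of probability at most $\alpha_0$ under $N(\theta,I)$. By the data processing inequality, its conditional probability is at most $(K+\log2)/\log(1/\alpha_0)$. Choose $\alpha_0$ to make this at most $\alpha/2$. The theorem follows because $s(\theta)=s(\beta)$ and $Q_s(\beta)=\hat\sigma^2Q_s(\theta)/n_{\min}$. ∎

### Proof of Theorem 2

Put $T=(I-P_0)X$ and $\beta=\sigma\theta/\sqrt{n_{\max}}$. Centering $\beta$ changes neither $T\beta$ nor $Q_s(\beta)$. Choose the other parameters so that the mean response is $T\beta$. The data can then be simulated from $Z\sim N(\theta,I_p)$, by adding independent normal noise with covariance $\sigma^2(I-TT^T/n_{\max})$ to $\sigma TZ/\sqrt{n_{\max}}$. It suffices to prove the bound for $Z$.

The following calculation is standard; see Wu and Yang (2020). Suppose that two laws on $[-M,M]$ have mean zero and the same first $2q-1$ moments. Let $g_0$ and $g_1$ be their convolutions with the standard normal density $\varphi$. Jensen's inequality gives $g_1\ge\varphi e^{-M^2/2}$. Expanding $(g_0-g_1)/\varphi$ in Hermite polynomials then yields

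$$\int(\sqrt{g_0}-\sqrt{g_1})^2\le\int\frac{(g_0-g_1)^2}{g_1}\le4e^{M^2/2}\sum_{j\ge2q}\frac{M^{2j}}{j!}\le4e^{3M^2/2}\Big(\frac{eM^2}{2q}\Big)^{2q}. \tag{16}$$

By convexity, the bound on the first integral persists when both laws are averaged over the same translates.

Take $q=\min(s,\lceil\log p\rceil)$ and $M^2=c_2qp^{-1/(2q)}$. For $c_2=c_2(\alpha)$ small, (16) is at most $\alpha^2/(4p)$. Use the uniform law on $[-M,M]$ and its $q$-point Gauss quadrature law. Average both over $\lfloor s/q\rfloor$ disjoint translates, and draw $\theta_1,\dots,\theta_p$ independently from one or the other. The two resulting laws of $Z$ are within $\alpha/2$ in total variation.

Under the quadrature prior, $s(\theta)\le s$. Under the other prior, each $\theta_k$ has density at most $1/(s\ell)$, where $\ell=M/q$.

Suppose that $Q_s(\theta)<(p-s)\delta^2\ell^2/2$. Then fewer than $(p-s)/2$ levels are at distance $\delta\ell$ or more from the optimal centers. For each center, choose one level within $\delta\ell$ of it if there is one, and extend this choice to $s$ levels. At least $(p-s)/2$ of the remaining levels lie within $2\delta\ell$ of a chosen level.

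A union bound over both sets of levels shows that this has probability at most $4^p(4\delta)^{\epsilon p/2}$. For $\delta=\delta(\alpha,\epsilon)$ small, this is at most $\alpha/2$. Hence, with prior probability at least $1-\alpha/2$,

$$Q_s(\theta)\ge\frac{\epsilon c_2\delta^2}2\cdot\frac{p^{1-1/(2q)}}q\ge c\,r(p,s).$$

The two error probabilities of any test therefore sum to at least $1-\alpha$. ∎

### Proof of the Corollary

(a) Measure effects in units of $\sigma/\sqrt{n_{\min}}$. A center is closer than $\Delta/2$ to at most one group, so $Q_s\ge\{s(\beta)-s\}g\Delta^2/4$. Apply Theorem 1 at $s=\hat s$, and use $r(p,s)\le p/\log p$.

(b) Let $q=\lceil\log p\rceil$ and $\Delta_0^2=c_3/q$. Consider the law of $\Delta_0(B-q)$, where $B$ is binomial with parameters $2q$ and $1/2$. Conditioning on $B$ being even, or on $B$ being odd, leaves the first $2q-1$ moments unchanged. With $M^2=c_3q$ and $c_3$ small, the bound (16) is at most $p^{-2}$.

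Average each of the three laws over $\lceil p/\sqrt q\rceil$ widely spaced translates, and draw the $\theta_k$ independently. Distinct values then differ by at least $\Delta_0$. The total variation distances between the three laws of $Z$ tend to zero.

Let $\pi_x$ be the masses of the atoms of the unconditioned prior. The mean of $s(\theta)$ under this prior exceeds its average under the two conditioned priors by

$$\frac12\sum_x\big\{1-2(1-\pi_x)^p+(1-2\pi_x)^p\big\}.$$

Each summand is the probability that two disjoint cells of mass $\pi_x$ are both occupied. At least $p$ atoms have $\pi_x\ge c/p$, so the sum is at least a constant multiple of $p$.

Under each prior, $\operatorname{Var}s(\theta)\le p$ by the Efron–Stein inequality. Thus two asymptotically indistinguishable priors concentrate $s(\theta)$ at values that differ by a constant multiple of $p$, and the assertion follows. ∎
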